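# Conditional Lower Bounds for Predicting and Statically Balancing the Work of Maximal Clique Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel algorithms for Maximal Clique Enumeration (MCE) rebalance their load at run time, because the sizes of sub-problems appear to be unpredictable. We prove conditional, worst-case lower bounds that explain this. Let $\gamma\le 1$ be the exponent of hyperclique detection relative to exhaustive search, maximized over the uniformity. The $k$-Clique hypothesis gives $\gamma\ge 2/3$, and a weak form of the hyperclique hypothesis states that $\gamma=1$. For graphs with $n$ vertices and $\mu$ maximal cliques, and up to factors polynomial in $n$, we show: (1) estimating $\log\mu$ within a constant factor, or sampling one maximal clique almost uniformly, takes time $\mu^{\gamma-o(1)}$; (2) if $p$ workers that do not communicate list all maximal cliques in time $T$, then $pT^2\ge\mu^{1+\gamma-o(1)}$; and (3) if $\gamma=1$ even for algorithms with advice, then polynomially many workers that do not communicate and must halt on their own cannot guarantee speedup $p^\delta$ for any $\delta>0$. The hard graphs have bounded clique number, and on them the shared-memory algorithm of Das, Sanei-Mehri and Tirthapura scales linearly.

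## 1 Introduction

MCE asks for all cliques of a graph that lie in no larger clique. A parallel algorithm must divide this task into sub-problems, and the natural divisions are very uneven. Das, Sanei-Mehri and Tirthapura [9] report that 0.002% of the per-vertex sub-problems of the Wiki-Talk graph produce 90% of its maximal cliques.

They respond in two ways. Since counting the cliques of a sub-problem is too expensive, they rank vertices by proxies such as degree. Since the proxies are unreliable, they keep splitting sub-problems during the computation and let idle threads steal them. They regard this ability as a main advantage of shared memory, and they ask how their methods can be carried over to clusters.

This leaves two basic questions. Can the size of a sub-problem be predicted, even crudely, much faster than the sub-problem can be solved? Can a better partition, fixed in advance, replace splitting at run time? There is reason to hope so. A balanced partition always exists, and $\mu$ can be approximated in roughly the square root of the worst-case enumeration time [8].

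Under hypotheses on the hardness of finding cliques in hypergraphs, we answer both questions in the negative. Some hypothesis is unavoidable: if #P problems were solvable in polynomial time, each worker could compute its own share of the lexicographic order of the output.

### 1.1 Our Contributions

The bounds are stated in terms of the exponent $\gamma$ and its analogue $\gamma^+$ for algorithms with advice (Section 3).

**Estimation.** For $\theta<\gamma$, time $N^\theta\,\mathrm{poly}(n)$ does not suffice to tell a graph with at most $N$ cliques from one with at least $N^C$ maximal cliques, for any constant $C$ (Theorem 1). If $\gamma=1$, enumeration is therefore essentially the fastest way to estimate $\mu$. Under the $k$-Clique hypothesis alone, the square-root speedup of [8] cannot be made output-sensitive.

**A Trade-off for Static Partitions.** Workers that do not communicate obey $pT^2\ge \mu^{1+\gamma-o(1)}/\mathrm{poly}(n)$, even if they know $\mu$ within a factor of two and never have to halt (Theorem 2). If $\gamma=1$, their speedup is at most about $\sqrt p$.

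**No Polynomial Speedup without Communication.** If $\gamma^+=1$ and workers must halt on their own, then no speedup $p^\delta$ can be guaranteed (Theorem 3). This covers every polynomial-time planner that splits MCE into sequential tasks, however the tasks are later scheduled (Corollary 2).

| Task | Bound, up to poly$(n)$ factors | Assumption |
|---|---|---|
| Estimate $\log\mu$, or sample | $\mu^{2/3-o(1)}$ time needed | $k$-Clique hypothesis |
| Estimate $\log\mu$, or sample | $\mu^{1-o(1)}$ time needed | $\gamma=1$ |
| Static MCE, no halting required | speedup at most $p^{1/2+o(1)}$ | $\gamma=1$ |
| Static MCE, workers halt | speedup at most $p^{o(1)}$ | $\gamma^+=1$ |
| ParTTT [9], bounded clique number | time $\mu/p+1$ suffices | none |

**Techniques.** Cliques are closed under taking subsets. Hence a large family of cliques cannot be hidden behind an ordinary hard instance, since its near-solutions would expose almost as large a family. We need a reduction that removes large near-solutions and also adds almost no small cliques. Lemma 3 does both: from a search space of size $X$, it builds a graph with $X^{1+\varepsilon}$ small cliques in which every large clique encodes a solution. We call this graph a *lock*. Locks can be nested, and this gives Theorem 3.

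**Roadmap.** Section 2 reviews earlier work and Section 3 fixes the models. Section 4 constructs locks. Section 5 treats estimation, Section 6 treats load balancing, and Section 7 concludes.

## 2 Related Work

**Sequential MCE and Counting.** The pivoting algorithm TTT [24] takes time $O(3^{n/3})$, and Tsukiyama et al. [25] take time $\mu\,\mathrm{poly}(n)$. Clinch et al. [8] approximate $\mu$ in time $O^*(3^{n/6})$. Censor-Hillel et al. [5] give upper and conditional lower bounds for approximating the number of $k$-cliques; their bounds decrease as that number grows. Knuth [14] estimates the size of a search tree by random probes, and Stockmeyer [22] proves lower bounds for trees accessed as black boxes. Those bounds do not apply to an algorithm that can inspect the graph.

**Parallel MCE.** PECO [23] fixes its sub-problems in advance by ranking the vertices. Other systems move work at run time [2, 9, 21], often by work stealing [4]. McCreesh and Prosser [18] study the limits of fixed-depth splitting experimentally, for maximum clique. We know of no earlier lower bound that applies to every static partition of MCE.

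**Gap Reductions for Clique.** Representing local views of a solution by vertices goes back to Feige et al. [10]. Chalermsook et al. [6] show under Gap-ETH that separating clique number below $r$ from arbitrarily large clique number takes time $n^{\Omega(r)}$. Lin [16] and Karthik and Khot [13] create gaps by storing linear combinations of vertex names and testing their differences, an idea that we use. Recent work obtains polynomial gaps from FPT $\ne$ W[1] [27] and arbitrary gaps from the $k$-Clique hypothesis [26].

We claim no priority for such gaps, or for the code in Lemma 2 that produces ours. A gap bounds the *size* of the cliques in a negative instance. To our knowledge, the new point is a bound on their *number* that matches the source problem in the exponent, together with its consequences.

Several other ingredients are borrowed. Decoding from two views resembles two-server private information retrieval [7]. Trace polynomials with few values appear in [12], and row–column consistency checks in [3]. The covering argument in Theorem 3 follows [11, 15].

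## 3 Preliminaries

Graphs are simple and undirected. We write $n$ for the number of vertices, $\mu$ for the number of maximal cliques, and $[R]$ for $\{1,\dots,R\}$. Algorithms are randomized word-RAM programs. The notation $\tilde O$ hides polylogarithmic factors.

**Hyperclique Exponents.** For $k>h\ge2$, an instance $I$ of $(k,h)$-Hyperclique is an $h$-uniform hypergraph on $k$ parts of $\nu$ vertices each. A *solution* picks one vertex from each part so that every $h$ of them form a hyperedge. Let $\#I$ be the number of solutions, and let $X=\nu^k$ be the size of the search space.

Let $\gamma_h$ be the infimum of all $\theta$ such that, for some $k>h$, a bounded-error algorithm decides whether $\#I>0$ in time $O(X^\theta)$. Put
$$\gamma=\sup_{h\ge2}\gamma_h\le 1 .$$
Define $\gamma_h^+$ and $\gamma^+$ in the same way for algorithms that receive an advice string depending only on $\nu$.

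The *$k$-Clique hypothesis* says that $k$-Clique needs time $\nu^{\omega k/3-o(1)}$ for every $k\ge3$, where $\omega\ge2$ is the matrix multiplication exponent (compare [20]). It gives $\gamma\ge\gamma_2\ge2/3$.

The hyperclique hypothesis [17] for any single $h\ge3$ gives $\gamma=1$. The statement $\gamma=1$ is weaker. It permits a polynomial saving for each $h$, and forbids only a saving that is uniform in $h$, of the kind studied in [1]. We do not assume ETH or SETH, since subexponential algorithms for 3-SAT have been reported (see [19]).

**Static Schemes.** A *static scheme* is a program run by $p$ workers. Worker $i$ receives $G$, $p$, $i$ and a shared random string, and has no other contact with the rest. It prints at most one clique per step, and duplicates are allowed. A planning phase is included in this model, because each worker can repeat it. We use two measures of time.

- The *completion time* is at most $T$ if, with probability at least $1/2$, every maximal clique is printed by some worker within its first $T$ steps. Workers need not halt.
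- The *expected makespan* is at most $T$ if all workers halt, the longest running time has expectation at most $T$, and with probability at least $1/2$ every maximal clique is printed.

When we simulate workers, we sample the shared string lazily and keep memory in a dictionary. This costs a polylogarithmic factor.

**The Shared-Memory Baseline.** The following bound is for comparison.

**Lemma 1.** *For fixed $M$, on graphs of clique number at most $M$, ParTTT runs in time $O(n^2\mu/p+\log n)$ on $p$ processors in the work-depth model of [9].*

*Proof.* Each recursive call does $O(n^2)$ work, and the total depth is $O(M\log n)$ [9, Section 4.1]. Different calls extend different cliques, and there are at most $2^M\mu$ cliques. Apply Brent's theorem. ∎

## 4 A Reduction that Preserves the Size of the Search Space

### 4.1 A Code Decodable from Pairs

We need many short linear views of a vector such that every large enough set of views contains, for each coordinate, two views that determine it. The threshold must not depend on the number of views.

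**Lemma 2.** *For all integers $K\ge2$ and $R\ge1$, there are a finite field $\mathbb F$ and a multiple $k_0$ of $K$ with the following property. For every multiple $k$ of $k_0$, there are matrices $A_1,\dots,A_R\in\mathbb F^{(2k/K)\times k}$ and colorings $\chi_1,\dots,\chi_k:[R]\to[2^{K^2}]$ such that, whenever $g\ne g'$ and $\chi_i(g)=\chi_i(g')$, some linear form $\mathrm{dec}_{i,g,g'}$ satisfies*
$$\mathrm{dec}_{i,g,g'}(A_gx,A_{g'}x)=x_i\qquad\text{for all }x\in\mathbb F^k .$$

*Proof.* Let $\sigma=2^K$, choose $Q=\sigma^e\ge R$ with $e\ge1$, and put $\mathbb F=\mathbb F_{Q^2}$ and $k_0=KQ$. It suffices to treat $k=k_0$, since block-diagonal copies handle its multiples.

Choose distinct $u_1,\dots,u_R\in\mathbb F_Q$. Choose $c_1,\dots,c_K\in\mathbb F_Q$ linearly independent over $\mathbb F_2$. The sets
$$P_l=\{v\in\mathbb F: v^Q+v=c_l\},\qquad l\in[K],$$
are fibers of the trace map onto $\mathbb F_Q$. They are therefore disjoint and have $Q$ elements each. We index the coordinates of $x$ by their union.

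Let $\lambda_j(Z)=\prod_c(Z+c)$, where $c$ ranges over the $\mathbb F_2$-span of $\{c_l:l\ne j\}$. This polynomial is additive, has degree $\sigma/2$, and has coefficients in $\mathbb F_Q$. Moreover, $\lambda_j(c_l)=0$ exactly when $l\ne j$.

Let $\mathrm{Tr}(Y)=Y+Y^\sigma+\dots+Y^{\sigma^{e-1}}$, so that $\mathrm{Tr}(Y)^\sigma+\mathrm{Tr}(Y)=Y^Q+Y$. Define
$$a_{g,j}(Z)=\mathrm{Tr}\big(u_g\lambda_j(Z)\big),$$
a polynomial of degree at most $Q/2$. For $v\in P_l$,
$$a_{g,j}(v)^\sigma+a_{g,j}(v)=u_g\big(\lambda_j(v)^Q+\lambda_j(v)\big)=u_g\lambda_j(v^Q+v)=u_g\lambda_j(c_l).$$
If $j\ne l$, the right side is zero, so $a_{g,j}(v)\in\mathbb F_\sigma$. If $j=l$, the right side is different for each $g$, so the values $a_{g,l}(v)$ are pairwise distinct.

Given $x$, let $F_j$ be the polynomial of degree less than $Q$ with $F_j(v)=x_v$ on $P_j$. Let $A_gx$ be the coefficient vector of
$$H_g=\sum_{j=1}^K a_{g,j}F_j .$$
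This is linear in $x$, and it fits in $2Q=2k/K$ coefficients.

For $v\in P_l$, set $\chi_v(g)=(a_{g,j}(v))_{j\ne l}$. There are at most $\sigma^{K-1}\le2^{K^2}$ colors. If $g\ne g'$ have the same color, then
$$H_g(v)-H_{g'}(v)=\big(a_{g,l}(v)-a_{g',l}(v)\big)\,x_v ,$$
and the coefficient of $x_v$ is nonzero. ∎

### 4.2 Locks

An *$R$-partite graph* has independent parts $V_1,\dots,V_R$. For $S\subseteq[R]$, let $c_S$ be the number of cliques that meet exactly the parts indexed by $S$.

**Lemma 3.** *For every $h\ge2$ and $0<\varepsilon<1$, there is an integer $\tau=\tau(h,\varepsilon)$ with the following property. For every $R\ge\tau$, there is $k_0\ge h/\varepsilon$ such that, for every multiple $k$ of $k_0$ and all large $\nu$, an instance $I$ of $(k,h)$-Hyperclique can be converted in time $O(X^{3\varepsilon})$ into an $R$-partite graph $\mathrm{Lock}(I)$ in which:*

*(a) each part has $O(X^\varepsilon)$ vertices;*

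*(b) $c_S=O(X^{1+\varepsilon})$ for every $S$;*

*(c) $c_S=\#I$ whenever $|S|\ge\tau$.*

*The hidden constants do not depend on $\nu$ or $I$.*

*Proof.* Let $m=\lceil4/\varepsilon\rceil$, $K=2m^2$ and $\tau=2^{hK^2}+1$. Note that $\tau\ge m^2$. Take $\mathbb F$, the matrices $A_g$ and the colorings $\chi_i$ from Lemma 2, replacing its $k_0$ by a multiple that is at least $h/\varepsilon$. Each $A_g$ has $k/m^2$ rows.

*Names.* Put $b=m^R$ and $w=b-b/m$. Let $\mathbb E$ be the smallest extension field of $\mathbb F$ with $|\mathbb E|^w\ge\nu$. Then $|\mathbb E|^{wk}=O(X)$, and $|\mathbb E|\ge b$ for large $\nu$. Let $\Pi$ be the space of polynomials over $\mathbb E$ of degree less than $w$. Name the vertices in each part of $I$ by distinct elements of $\Pi$. The decoding identities of Lemma 2 are matrix identities, so they also hold over $\mathbb E$ and over $\Pi$.

Identify $[m]^R$ with a set $B\subseteq\mathbb E$. Let $B_g$ consist of the elements whose $g$-th coordinate is 1, and let $B_S=\bigcup_{g\in S}B_g$. Then
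$$|B\setminus B_S|=b\,(1-1/m)^{|S|}. \tag{1}$$

*Vertices.* A vertex of $V_g$ is a pair $(y,z)$ with $y\in\Pi^{k/m^2}$ and $z:B_g\to\mathbb E^k$, such that $y(t)=A_gz(t)$ for all $t\in B_g$. A solution $x\in\Pi^k$ of $I$ has the *honest vertex* $(A_gx,\;x|_{B_g})$ in $V_g$.

*Edges.* For $g<g'$, vertices $(y,z)\in V_g$ and $(y',z')\in V_{g'}$ are adjacent if three conditions hold.

1. The functions $z$ and $z'$ agree on $B_g\cap B_{g'}$.
2. We have $y(t)=A_gz'(t)$ on $B_{g'}$, and $y'(t)=A_{g'}z(t)$ on $B_g$.
3. For every $h$-set $J\subseteq[k]$ such that $\chi_i(g)=\chi_i(g')$ for all $i\in J$, each polynomial $\mathrm{dec}_{i,g,g'}(y,y')$ with $i\in J$ names a vertex in part $i$ of $I$, and these vertices form a hyperedge.

*Proof of (a).* A part has at most $|\mathbb E|^{wk/m^2+bk/m}$ vertices. The exponent equals $wk\big(\frac1{m^2}+\frac1{m-1}\big)\le\varepsilon wk$, which gives (a). The input has size $O(\nu^h)=O(X^\varepsilon)$, and each adjacency test takes polylogarithmic time. The time bound follows.

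*Proof of (b).* Consider a clique $(y_g,z_g)_{g\in S}$ and let $s=|S|$. By condition 1, the $z_g$ combine into one function $z:B_S\to\mathbb E^k$. By condition 2 and the definition of a vertex,
$$y_g(t)=A_gz(t)\qquad\text{for all } g\in S,\ t\in B_S. \tag{2}$$
A polynomial in $\Pi$ is determined by its values on $B$. So the clique is determined by $z$ and the values of the $y_g$ on $B\setminus B_S$. By (1), the number of field elements in this description is at most
$$bk+s\cdot\frac{k}{m^2}\cdot b\Big(1-\frac1m\Big)^s\le bk\Big(1+\frac1m\Big)=wk\,\frac{m+1}{m-1}\le(1+\varepsilon)wk .$$
Here we used $s(1-1/m)^s\le se^{-s/m}\le m$. This gives (b).

*Proof of (c).* Let $|S|\ge\tau$. Then (1) gives $|B_S|\ge b(1-e^{-m})\ge w$, so a polynomial in $\Pi$ is determined by its values on $B_S$. The honest vertices of a solution are pairwise adjacent, and different solutions give different cliques on $S$.

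Conversely, take any clique on $S$. For each $i$, some two indices $g<g'$ in $S$ have the same color under $\chi_i$. Put $x_i=\mathrm{dec}_{i,g,g'}(y_g,y_{g'})\in\Pi$. By (2), $x_i(t)=z(t)_i$ for all $t\in B_S$. Thus $x_i$ does not depend on the pair chosen, and $z=x|_{B_S}$. By (2) again, $y_g$ and $A_gx$ agree on $B_S$, so they are equal.

For each $h$-set $J$, the tuple $(\chi_i(g))_{i\in J}$ takes at most $2^{hK^2}<|S|$ values. Some two indices in $S$ therefore agree on it, and condition 3 shows that $(x_i)_{i\in J}$ is a hyperedge. Hence $x$ is a solution, and the clique consists of its honest vertices. ∎

### 4.3 Products

The product $G\otimes G'$ of two $R$-partite graphs has parts $V_g\times V'_g$. Two vertices are adjacent when they are adjacent in both coordinates. Then
$$c_S(G\otimes G')=c_S(G)\,c_S(G').$$
Let $\mathrm{Full}(W)$ be the complete $R$-partite graph with parts of size $W$, for which $c_S=W^{|S|}$. In any $R$-partite graph, every clique with $R$ vertices is maximal.

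## 5 Estimating the Number of Maximal Cliques

**Theorem 1.** *For all $0\le\theta<\gamma$ and $C>1$, there are integers $\tau$ and $M\ge C\tau$ such that no bounded-error algorithm, given $G$ and $N\ge n$, distinguishes the following cases in time $O(N^\theta n^C)$.*

*(a) $G$ has at most $N$ cliques, and each has fewer than $\tau$ vertices.*

*(b) $G$ has clique number $M$, at least $N^C$ cliques with $M$ vertices, and at most $N$ cliques with fewer than $\tau$ vertices.*

*Proof.* Choose $h$ with $\gamma_h>\theta$, and then $\varepsilon>0$ with $\theta+(7+2C)\varepsilon<\gamma_h$. Let $\tau=\tau(h,\varepsilon)$ and $M=R=\lceil2C\tau/\varepsilon\rceil$, and take $k$ from Lemma 3. Given $I$, put
$$W=\lceil X^{\varepsilon/\tau}\rceil,\qquad G=\mathrm{Lock}(I)\otimes\mathrm{Full}(W),\qquad N=\lceil X^{1+3\varepsilon}\rceil .$$
Then $n=O(X^{2\varepsilon})$. For large $\nu$, the number of cliques with fewer than $\tau$ vertices is $O(X^{1+\varepsilon}W^\tau)=O(X^{1+2\varepsilon})\le N$.

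If $\#I=0$, there are no other cliques, so case (a) holds. If $\#I>0$, there are at least $W^R\ge X^{2C}\ge N^C$ cliques with $R$ vertices, so case (b) holds.

A distinguishing algorithm would decide $I$ in time $O(X^{4\varepsilon}+N^\theta n^C)=O(X^{\theta+(7+2C)\varepsilon})$. This contradicts the definition of $\gamma_h$. ∎

**Corollary 1.** *Let $0\le\theta<\gamma$ and $C>1$. No algorithm with running time $O(\mu^\theta n^C)$ does any of the following on all graphs:*

*(i) output a number in $[\mu^{1/C},\mu^C]$ with probability $2/3$;*

*(ii) approximate the clique number within a factor $C$ with probability $2/3$;*

*(iii) output a maximal clique whose distribution is within total variation distance $1/4$ of uniform.*

*Proof.* Apply Theorem 1 with $C'=C^2+1$. Run the algorithm for the time it is allowed when $\mu=N$, and answer (b) if it has not halted. Otherwise use its output.

For (i), a correct output is at most $N^C$ in case (a) and at least $N^{C'/C}>N^C$ in case (b). For (ii), it is less than $C\tau$ in case (a) and at least $M/C>C\tau$ in case (b). For (iii), the sample has fewer than $\tau$ vertices in case (a). In case (b), it has at least $\tau$ vertices with probability at least $3/4-1/N$. ∎

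Adding a vertex adjacent to all others turns $G$ into a per-vertex sub-problem. So Corollary 1 also applies to the quantities for which the rankings in [9, 23] are proxies.

## 6 Static Load Balancing

### 6.1 Workers that Need Not Halt

If the output is spread over many workers, then a small random sample of them is enough to find a large clique.

**Theorem 2.** *Let $\alpha,C>0$ and $\theta\ge0$ satisfy $\alpha+2\theta<1+\gamma$. There is an $M$ such that no static scheme with $p=\lceil N^\alpha\rceil$ workers has completion time $O(N^\theta n^C)$ on all graphs of clique number at most $M$. Here $N$ is the power of two with $N/2<\mu\le N$, and it is given to every worker.*

*Proof.* If $\alpha+\theta<1$, take $M>C/(1-\alpha-\theta)$. On large balanced complete $M$-partite graphs, the workers do not have enough steps to print the output.

So assume $\alpha+\theta\ge1$. Put $\theta'=\alpha+2\theta-1$, so that $\theta\le\theta'<\gamma$. Choose $h$ with $\gamma_h>\theta'$, and then $\varepsilon>0$ with $\theta'+(7+4C)\varepsilon<\gamma_h$. Let $\tau=\tau(h,\varepsilon)$ and $M=R=\lceil\tau/\varepsilon\rceil$, and take $k$ from Lemma 3. Suppose that the scheme exists.

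Given $I$, try all powers of two $W\le2X^{1/R}$ and $N\le X^{1+3\varepsilon}$. For each pair, build $G=\mathrm{Lock}(I)\otimes\mathrm{Full}(W)$, which has $n=O(X^{2\varepsilon})$ vertices. Let $T=O(N^\theta n^C)$ be the promised time. Draw the shared string, and run $\lceil3pT/X\rceil$ independent random workers for $T$ steps each. Accept if one of them prints a set that we verify to be a clique with $R$ vertices.

If $\#I=0$, we never accept. If $\#I>0$, consider the least power of two $W$ with $\#I\cdot W^R\ge X$. Since $\#I\le X$, we have $\#I\cdot W^R\le2^RX$. Thus $c_S\le2^RX$ for $|S|\ge\tau$, while $c_S=O(X^{1+2\varepsilon})$ for $|S|<\tau$. It follows that the correct value of $N$ is among those tried, for large $\nu$.

For this pair, with probability at least $1/2$, all cliques with $R$ vertices are printed within $T$ steps. There are at least $X$ of them, so at least $X/T$ workers print one. Our sample contains such a worker with probability at least $1-e^{-3}$. Three repetitions give success probability above $2/3$.

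The total time is the maximum over the pairs of $\tilde O(X^{4\varepsilon}+T+pT^2/X)$, which is $O(X^{\theta'+(7+4C)\varepsilon})$. This contradicts the definition of $\gamma_h$. ∎

Linear speedup corresponds to $\theta=1-\alpha$. Under the $k$-Clique hypothesis, it is therefore impossible for every $\alpha>1/3$. If $\gamma=1$, then speedup $p^\delta$ is impossible for every $\delta>1/2$.

### 6.2 Workers that Halt

We now nest several locks, so that opening each one exposes a larger search. A worker must stop early unless it has evidence that the next lock opens. Either some lock leaves a noticeable fraction of the workers running, which gives a fast algorithm for that lock, or no worker remains to print the output.

**Theorem 3.** *Assume $\gamma^+=1$. For all $\alpha,\delta,C>0$, there is an $M$ such that no static scheme with $p=\lceil n^\alpha\rceil$ workers has expected makespan $O(\mu/p^\delta+n^C)$ on all graphs of clique number at most $M$.*

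On the same graphs, Lemma 1 gives time $O(\mu/p^{1-2/\alpha}+\log n)$ in shared memory. Theorem 3 also excludes a bound $O(n^C(\mu/p^\delta+p^C))$ valid for all $p$, as one sees by taking $p=\lceil n^{2C/\delta}\rceil$.

*Proof.* We may assume $\delta\le1$. Put
$$L=\lceil4/\delta\rceil,\qquad D=\lceil(C+2)/\alpha\rceil,\qquad \eta=\frac{\min\{\delta,1/\alpha\}}{4(L+1)} .$$
Choose $h$ with $\gamma_h^+>1-\eta/(D+L)$. Set $\tau_0=1$, and for $j=1,\dots,L$ set
$$\varepsilon_j=\frac{\eta}{(D+L)\,\tau_{j-1}},\qquad \tau_j=\max\{\tau_{j-1},\,\tau(h,\varepsilon_j)\}.$$
Let $M=R=\lceil\tau_L(D+L+2)/\eta\rceil$. Let $k$ be a common multiple of the values $k_0$ that Lemma 3 gives for $\varepsilon_1,\dots,\varepsilon_L$ and this $R$. Suppose that the scheme exists, and let $n$ be large.

*Step 1: the graph.* Let $\nu_j=\lfloor p^{(D+j)/k}\rfloor$, so that $\nu_j^k=\Theta(p^{D+j})$. For a tuple $\mathbf I=(I_1,\dots,I_L)$ of instances with these part sizes, form
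$$\mathrm{Lock}(I_1)\otimes\dots\otimes\mathrm{Lock}(I_L)\otimes\mathrm{Full}\big(\lceil p^{\eta/\tau_L}\rceil\big),$$
using $\varepsilon_j$ for the $j$-th lock. That lock has parts of size $O(p^{\eta/\tau_{j-1}})$, and all its counts $c_S$ are $O(p^{D+j+\eta})$.

The product has $O(p^{(L+1)\eta})=O(n^{1/4})$ vertices. Add isolated vertices to obtain a graph $G(\mathbf I)$ with exactly $n$ vertices. It can be built in time $O(n^2)=O(p^D)$.

Let $Y_j$ be the set of instances with part size $\nu_j$ that have between $1$ and $p^\eta$ solutions. Since $k\ge h/\varepsilon_j$, we have $\ln|Y_j|=O(\nu_j^h)=O(p^\eta)$.

*Step 2: the number of cliques.* We prove two claims.

(A) If $I_l\in Y_l$ for all $l$, then $\mu\ge p^{D+L+2}$.

(B) If $I_l\in Y_l$ for all $l<j$ and $\#I_j=0$, then $\mu=O(p^{D+j+\delta/4})$.

In (A), the number of cliques with $R$ vertices is at least $p^{\eta R/\tau_L}\ge p^{D+L+2}$.

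In (B), the $j$-th lock gives $c_S=0$ when $|S|\ge\tau_j$. For any other nonempty $S$, let $i\le j$ be least with $|S|<\tau_i$. We bound the factors of $c_S$.

- A lock $l<i$ contributes $\#I_l\le p^\eta$, by Lemma 3(c).
- Lock $i$ contributes $O(p^{D+i+\eta})$, by Lemma 3(b).
- A lock $l>i$ contributes $O(p^{|S|\eta/\tau_{l-1}})=O(p^\eta)$, by Lemma 3(a).
- The last factor contributes $O(p^\eta)$ for the same reason.

The product is $O(p^{D+j+(L+1)\eta})$, and $(L+1)\eta\le\delta/4$. There are $2^R=O(1)$ sets $S$, and at most $n\le p^D$ added vertices. This proves (B).

*Step 3: tests.* Let $t_j=\lceil p^{D+j-\delta/2}\rceil$. For a fixed shared string, let $U_j$ be the set of workers that run for more than $t_j$ steps on $G(\mathbf I)$, and let $U_0=[p]$. Then $U_0\supseteq U_1\supseteq\dots\supseteq U_L$.

*Test $j$* draws the shared string and computes $U_{j-1}$. For $j>1$, it does so by running every worker for $t_{j-1}+1$ steps. It rejects if this set is empty. Otherwise it samples $\lceil p^{1/L}\rceil$ independent members of $U_{j-1}$, runs each for $t_j+1$ steps, and accepts if one belongs to $U_j$. Since $1/L\le\delta/4$, the test takes time $\tilde O(p^{D+j-\delta/4})$.

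In situation (B), the expected makespan is $O(p^{D+j-3\delta/4})$. By Markov's inequality, test $j$ accepts with probability $O(p^{-\delta/4})$.

In situation (A), we have $\mu>p\,t_L$. Whenever all maximal cliques are printed, $U_L$ is therefore nonempty, and
$$\prod_{j=1}^L\frac{|U_j|}{|U_{j-1}|}\ge\frac1p .$$
Some factor is at least $p^{-1/L}$. Given this shared string, the corresponding test accepts with probability at least $1-1/e>1/2$. The acceptance probabilities of the $L$ tests thus sum to at least $1/4$.

Consequently, every tuple in $Y_1\times\dots\times Y_L$ can be given a label $j$ such that test $j$ accepts it with probability at least $1/(4L)$.

*Step 4: advice.* A *context for $j$* is a choice of $I_l\in Y_l$ for all $l\ne j$. It *covers* $I_j\in Y_j$ if the resulting tuple has label $j$. We claim that, for some $j$, a list of $O(p^\eta)$ contexts covers all of $Y_j$.

Maintain sets $Y'_l$ of uncovered instances, initially $Y_l$. While all of them are nonempty, some label $j$ occurs on at least a $1/L$ fraction of $\prod_lY'_l$. By averaging, some context for $j$ covers at least a $1/L$ fraction of $Y'_j$. Record it and remove the instances that it covers. Each $j$ is selected at most $L\ln|Y_j|+1$ times, and the process ends when some $Y'_j$ is empty. This proves the claim.

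Take this $j$ and its list as advice. Given an instance with part size $\nu_j$ and at most $p^\eta$ solutions, insert it into each context and repeat test $j$ for $O(\log p)$ rounds. Accept if some context is accepted in at least a $1/(8L)$ fraction of its rounds.

If the instance has a solution, some context has acceptance probability at least $1/(4L)$. If it has none, every context is in situation (B). By Chernoff bounds, the error can be made smaller than any fixed inverse power of $p$. As $\eta\le\delta/20$, the time is
$$\tilde O(p^{D+j-\delta/4+\eta})=O(p^{D+j-\delta/8}).$$

*Step 5: arbitrary instances.* Let $I$ have large part size $\nu$. Choose the largest $n$ for which $\nu_L\le\nu$. Then $X=\nu^k=\Theta(p^{D+L})$, and the advice from Step 4 depends only on $\nu$.

First check $O(X/p^\eta)$ random tuples. If $\#I>p^\eta$, this finds a solution with probability at least $9/10$.

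Next, cover each part by $\lceil\nu/\nu_j\rceil$ blocks of size $\nu_j$. This gives $O(X/p^{D+j})$ sub-instances, and $I$ has a solution exactly when one of them does. If $\#I\le p^\eta$, they all satisfy the promise of Step 4. Run that algorithm on each, and accept if either stage accepts.

The resulting algorithm has bounded error and takes time
$$O(Xp^{-\eta}+Xp^{-\delta/8})=O\big(X^{1-\eta/(D+L)}\big).$$
This contradicts the choice of $h$. ∎

Theorem 3 extends to several ways of organizing a cluster.

**Corollary 2.** *Assume $\gamma^+=1$. Fix $\alpha,\alpha',\delta,C>0$ and let $p=\lceil n^\alpha\rceil$. None of the following can be guaranteed on all graphs.*

*(i) A planner running in time $O(n^C)$ divides MCE into at most $p$ independent sequential tasks, each taking time $O(\mu/p^\delta+n^C)$.*

*(ii) A cluster of $p$ nodes that do not communicate, each with $q=\lceil n^{\alpha'}\rceil$ shared-memory cores, has makespan $O(\mu/(qp^\delta)+n^C)$.*

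*(iii) A total of $p$ workers finish in time $O(\mu/p^\delta+n^C)$ using $r\le(\delta/2)\log_2p$ synchronized phases, where after each phase every worker fetches the message written by one worker of its choice.*

*Proof.* Each can be simulated by a static scheme that contradicts Theorem 3 for suitable constants. For (i), every worker runs the planner and then executes one task. For (ii), one worker simulates a node with slowdown $O(q)$.

For (iii), a worker's state after a phase depends on the states of two workers after the previous phase. A worker can compute these recursively on its own, with total slowdown $O(2^r)=O(p^{\delta/2})$. ∎

## 7 Conclusion

If $\gamma=1$, estimating the output size of MCE is essentially as expensive as producing the output. If $\gamma^+=1$, no division of the work fixed in advance guarantees a polynomial speedup for workers that halt on their own. Under these hypotheses, the run-time splitting of [9] is necessary in the worst case, and a cluster version must communicate between nodes. The clique numbers in our constructions are very large constants, so the bounds do not rule out good estimators on particular families of real networks.

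Three questions remain. (1) Can Theorem 3 be proved from $\gamma=1$, without advice? (2) Can the $\sqrt p$ barrier of Theorem 2 be lowered to $p^{o(1)}$ for workers that need not halt? (3) If $\gamma<1$, can $\mu$ be estimated in time $\mu^{1-\varepsilon}\mathrm{poly}(n)$ for some $\varepsilon>0$?

## References

1. A. Abboud, K. Bringmann, H. Dell, J. Nederlof. More consequences of falsifying SETH and the orthogonal vectors conjecture. STOC 2018.
2. M. Almasri, Y.-H. Chang, I. El Hajj, R. Nagi, J. Xiong, W. Hwu. Parallelizing maximal clique enumeration on GPUs. arXiv:2212.01473.
3. M. Ben-Or, S. Goldwasser, A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC 1988.
4. R. Blumofe, C. Leiserson. Scheduling multithreaded computations by work stealing. J. ACM, 1999.
5. K. Censor-Hillel, T. Even, V. Vassilevska Williams. Output-sensitive approximate counting via a measure-bounded hyperedge oracle. arXiv:2503.21655.
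6. P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, Dominating Set, and more. arXiv:1708.04218.
7. B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. J. ACM, 1998.
8. K. Clinch, S. Gaspers, S. Mackenzie, Q. Wang. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393.
9. A. Das, S.-V. Sanei-Mehri, S. Tirthapura. Shared-memory parallel maximal clique enumeration from static and dynamic graphs. arXiv:2001.11433.
10. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. J. ACM, 1996.
11. L. Fortnow, R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. JCSS, 2011.
12. V. Guruswami, A. Rudra. Limits to list decoding Reed–Solomon codes. IEEE Trans. Inf. Theory, 2006.
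13. Karthik C. S., S. Khot. Almost polynomial factor inapproximability for parameterized k-Clique. CCC 2022.
14. D. Knuth. Estimating the efficiency of backtrack programs. Math. Comp., 1975.
15. K.-I Ko. On self-reducibility and weak P-selectivity. JCSS, 1983.
16. B. Lin. Constant approximating k-Clique is W[1]-hard. STOC 2021.
17. A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA 2018.
18. C. McCreesh, P. Prosser. The shape of the search tree for the maximum clique problem, and the implications for parallel branch and bound. arXiv:1401.5921.
19. MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
20. J. Nešetřil, S. Poljak. On the complexity of the subgraph problem. Comment. Math. Univ. Carolin., 1985.
21. M. Schmidt, N. Samatova, K. Thomas, B.-H. Park. A scalable, parallel algorithm for maximal clique enumeration. JPDC, 2009.
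22. L. Stockmeyer. On approximation algorithms for #P. SIAM J. Comput., 1985.
23. M. Svendsen, A. Mukherjee, S. Tirthapura. Mining maximal cliques from a large graph using MapReduce: tackling highly uneven subproblem sizes. JPDC, 2015.
24. E. Tomita, A. Tanaka, H. Takahashi. The worst-case time complexity for generating all maximal cliques and computational experiments. Theor. Comput. Sci., 2006.
25. S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa. A new algorithm for generating all the maximal independent sets. SIAM J. Comput., 1977.
26. *A note on total FPT-inapproximability of k-Clique from the k-Clique hypothesis.* arXiv:2612.26260.
27. *Subspace recovery and polynomial inapproximability of parameterized k-Clique.* arXiv:2612.22155.
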